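# Neural Causal Discovery without Acyclicity Constraints: Global Convergence under Causal Minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based causal discovery is nonconvex, and few results say where the optimizer ends up. ENCO (Lippe et al., 2022) has such a guarantee, but it requires a separate intervention on every variable and three conditions on the distribution, and it gives no rate. We show that all three conditions can be removed by changing how an edge is scored. The resulting updates converge to the true graph from every initialization, for every positive and causally minimal model, with no faithfulness assumption and no acyclicity constraint. For $N$ variables, $\log_2N+O(\log\log N)$ experiments suffice. Up to logarithmic factors, the number of stochastic steps is the depth of the graph divided by a squared signal-to-noise ratio. For the unchanged ENCO updates, we prove convergence under strictly weaker conditions than before. We also give faithful three-variable models on which those updates fail for every sparsity weight.

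## 1 Introduction

Continuous optimization is a widely used way to learn a causal directed acyclic graph (DAG) from observational and interventional data. Most of its theory concerns global optima of a score, which a gradient method need not reach.

ENCO (Lippe et al., 2022) is an exception. It learns independent edge probabilities and allows cyclic graphs during training. Its main theorem (their Theorem 3.1) states that these probabilities converge to the true DAG, given an intervention on each variable and three conditions on the distribution. The conditions are inequalities over exponentially many conditioning sets, and faithfulness does not imply them. The authors leave two problems open: guarantees with fewer interventions, and the use of transitivity in the causal order.

We address the conditions and both open problems together. We predict each variable from its *non-descendants* in the sampled graph, where ENCO uses its parents. We then score an edge by *resampling* the randomized cause, where ENCO hides it. This makes the learning dynamics triangular: the pairs of variables can be ranked so that each receives exactly the right signal once the lower-ranked pairs are correct.

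The paper has four contributions.

1. With the new estimator, the update equations of ENCO converge for every positive, causally minimal model once the sparsity weight is below an explicit, sharp threshold. A stochastic version converges almost surely with no tuning (Theorem 1).
2. We bound the number of steps and samples, allowing for inexact networks (Theorem 2).
3. We cover partial and multi-variable interventions. In the data limit, we characterize the designs that suffice for a given skeleton (Corollary 4).
4. For ENCO as published, we remove one condition, restrict another, and obtain a rate (Theorem 3). We also show that its estimator admits no unconditional guarantee (Proposition 5).

## 2 Background and Related Work

### 2.1 Causal graphical models

Let $G$ be a DAG on $V=\{1,\dots,N\}$, identified with its adjacency matrix. Write $\mathrm{pa}(j)$, $\mathrm{de}(j)$ and $\mathrm{nd}(j)$ for the parents, descendants and non-descendants of $j$. None of these sets contains $j$. The *depth* $D$ is the number of edges on a longest directed path.

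An *experiment* is a perfect stochastic intervention on a set $I\subseteq V$. The observational and interventional densities, with respect to a product of $\sigma$-finite measures, are
$$p(x)=\prod_{j}f_j(x_j\mid x_{\mathrm{pa}(j)}),\qquad p^I(x)=\prod_{k\in I}q^I_k(x_k)\prod_{k\notin I}f_k(x_k\mid x_{\mathrm{pa}(k)}).$$
The model is *causally minimal* if no $f_j$ agrees almost everywhere with a function that omits one of the parents. This says only that every edge of $G$ is used. It permits cancelling paths, parity mechanisms and other violations of faithfulness.

### 2.2 Causal structure learning

**Guarantees for global optima.** Following Zheng et al. (2018), many methods optimize a score under a smooth acyclicity constraint. Their recovery guarantees concern optimizers of the score, for interventional data (Brouillard et al., 2020; Nazaret et al., 2024) and for finite observational samples (Deng et al., 2026). PACER (Viñas Torné et al., 2026) avoids the constraint by sampling only DAGs.

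**Guarantees for the optimizer.** Deng et al. (2023) prove global convergence for bivariate linear models. Rey et al. (2026) give landscape and local convergence results for non-negative linear models. Wang et al. (2024) recover the causes of one outcome in linear models. For nonparametric models, the closest result is that of Lippe et al. (2022). Olko et al. (2023) carry it over to actively chosen targets, retaining its conditions. We know of no earlier global convergence result for gradient-based DAG learning under positivity and minimality alone.

**Combinatorial methods.** Under faithfulness, separating systems identify a DAG with logarithmically many experiments (Eberhardt et al., 2005; Hyttinen et al., 2013; Kocaoglu et al., 2017). Our designs and the matching lower bound come from that literature. Mazaheri et al. (2026) weaken faithfulness using $O(N^2)$ adaptive interventions and only marginal tests. Induction from the sinks, which our proofs use, is standard in order-based methods (e.g., Peters et al., 2014). A related recursion appears in Appendix B of Lippe et al.

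## 3 Globally Convergent Neural Causal Discovery

### 3.1 Scope and assumptions

There are no latent confounders, and intervention targets are known. Variables may be discrete, continuous or mixed. We assume:

1. All $f_j$ and $q_k^I$ are strictly positive. This ensures that observational conditionals are defined on interventional data.
2. The model is causally minimal.
3. Every log-likelihood whose expectation we take is square-integrable. This is automatic for categorical variables.
4. The fitted networks return the observational conditionals $p(x_j\mid x_S)$.

Assumption 4 is the idealization made by Lippe et al. Theorem 2 replaces it with an error tolerance.

### 3.2 Overview

ENCO has existence parameters $\gamma_{ij}$ and orientation parameters $\theta_{ij}=-\theta_{ji}$. With $\sigma$ the sigmoid, put
$$a_{ij}=\sigma(\theta_{ij}),\qquad b_{ij}=\sigma(\gamma_{ij}),\qquad \pi_{ij}=a_{ij}b_{ij}.$$
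A directed graph $C$, possibly cyclic, is sampled with independent entries $C_{ij}\sim\mathrm{Ber}(\pi_{ij})$. In continuous time, the expected updates (Equations 3 and 4 and Algorithm 1 of Lippe et al.) are
$$\dot\gamma_{ij}=\sigma'(\gamma_{ij})\,a_{ij}\,(U_{ij}-\lambda),\qquad \dot\theta_{ij}=\alpha\,\sigma'(\theta_{ij})\,(b_{ij}O_{ij}-b_{ji}O_{ji}).\tag{1}$$
Here $\lambda$ is the sparsity weight and $\alpha>0$ is the relative learning rate. The signals $U$ and $O$ are built from the gains
$$g^k_{ij}(S)=\mathbb E_{p^{\{k\}}}\big[\log p(X_j\mid X_S,X_i)-\log p(X_j\mid X_S)\big],\qquad \bar g_{ij}=\frac1{N-1}\sum_{k\ne j}g^k_{ij},$$
where targets are weighted uniformly, as in ENCO's default. Specifically,
$$U_{ij}=\mathbb E_C\,\bar g_{ij}(\mathrm{pa}_C(j)\setminus\{i\}),\qquad O_{ij}=\mathbb E_C\,g^i_{ij}(\mathrm{pa}_C(j)\setminus\{i\}).\tag{2}$$
The edge $i\to j$ is predicted when $\gamma_{ij}$ and $\theta_{ij}$ are both positive. If $\pi(t)\to G$, the prediction therefore equals $G$ from some time on.

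The theorem of Lippe et al. assumes:

- **(C1)** $g^i_{ij}(S)\ge0$ for all $j\in\mathrm{de}(i)$ and all $S\subseteq V\setminus\{i,j\}$.
- **(C2)** For each such pair, the inequality is strict for some $S$ that can be sampled.
- **(C3)** $\bar g_{ij}(S)>\lambda$ for every edge $i\to j$ and all $S\subseteq\mathrm{nd}(j)\setminus\{i\}$.

### 3.3 A resampling estimator for edge parameters

Call an ordered pair $(i,j)$ *probed* if some available experiment contains $i$ but not $j$, and fix one such experiment $I=I(i,j)$. Unprobed pairs are never sampled: we fix $b_{ij}=0$ and $O_{ij}=0$ for them.

For a directed graph $C$, let $M_j(C)$ be the set of vertices other than $j$ that cannot be reached from $j$ in $C$. Draw $X$ and $X'$ independently from $p^I$. Let $\tilde X$ be $X$ with its $i$-th coordinate replaced by $X_i'$. Define
$$Z_{ij}(C)=\log p\big(X_j\mid X_{M_j(C)}\big)-\log p\big(X_j\mid \tilde X_{M_j(C)}\big),\qquad h_{ij}(C)=\mathbb E\,Z_{ij}(C).\tag{3}$$
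This is permutation importance (Breiman, 2001) applied to a randomized input. Transitivity enters through $M_j(C)$. The sampled graphs remain unconstrained, and the update has no acyclicity penalty.

The *strength* of a probed pair is
$$\Delta_{ij}=\mathbb E\,\mathrm{KL}\big(f_j(\cdot\mid X_{\mathrm{pa}(j)})\,\big\|\,f_j(\cdot\mid\tilde X_{\mathrm{pa}(j)})\big),$$
a relative of the causal strength of Janzing et al. (2013). It is positive exactly on the edges of $G$ (Lemma A.1). Let $\Delta$ be its minimum over the edges, with $\Delta=\infty$ if there are none.

The estimator can be used in (1) by setting
$$U_{ij}=O_{ij}=\mathbb E_C\,h_{ij}(C).\tag{4}$$
It also makes the orientation parameters unnecessary. In the following simpler scheme, step $t$ draws one graph $C_t$ with independent entries $\mathrm{Ber}(\sigma(\gamma_{ij,t}))$ on the probed pairs, and two fresh samples from each experiment. It computes $Z_{ij,t}=Z_{ij}(C_t)$ and sets
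$$\gamma_{ij,t+1}=\mathrm{clip}_{[-R,R]}\big(\gamma_{ij,t}+\eta\,(Z_{ij,t}-\lambda_t)\big).\tag{5}$$
This is a projected natural-gradient step on $(1-\sigma(\gamma_{ij}))Z_{ij,t}+\lambda_t\sigma(\gamma_{ij})$, with $Z_{ij,t}$ held fixed. The prediction $\hat G_t$ consists of the probed pairs with $\gamma_{ij,t}>0$.

### 3.4 Convergence guarantees

Our main result needs none of (C1)–(C3). Its hypothesis holds in particular in the setting of Lippe et al., with one intervention on each variable.

**Theorem 1.** *Suppose that every edge of $G$ is probed. Then $\Delta>0$, and the following hold.*

*(a) If $0<\lambda<\Delta$, the flow (1) with signals (4) satisfies $\pi(t)\to G$ from every initialization. If $\lambda>\Delta$, it does so from none.*

*(b) Run (5) with $R=\infty$, $\lambda_t=(t+1)^{-1/4}$, any $\eta>0$ and any initialization. Almost surely, $C_t=\hat G_t=G$ for all sufficiently large $t$.*

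To see the idea, consider a sink of $G$. When it is randomized, it is independent of all other variables. Its outgoing edges therefore have expected score zero and disappear. It is then predicted from all other variables, so its incoming edges receive their true strengths. Once those edges are learned, the sink can enter a set $M_j(C)$ only together with all its parents, and then it carries no information about $X_j$. The argument now repeats as though the sink had been deleted.

The next theorem makes this quantitative. The networks may be inexact and may change during training.

**Theorem 2.** *Suppose that every edge of $G$ is probed. Fix $0<\lambda\le\Delta/2$, $B\ge\lambda$, $\delta\in(0,1)$ and a horizon $T$. Let the $Z_{ij,t}$ in (5) be any random variables such that, conditionally on the past and on $C_t$,*
$$\big|\mathbb E Z_{ij,t}-h_{ij}(C_t)\big|\le\lambda/2,\qquad \mathbb E\exp(|Z_{ij,t}|/B)\le2 .$$
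*Set $\lambda_t=\lambda$ and*
$$L=\log\frac{N^2(T+1)^2}{\delta},\qquad R=2L,\qquad \eta=\frac{\lambda}{4B^2},\qquad \tau=\Big\lceil\frac{64B^2L}{\lambda^2}\Big\rceil .$$
*From any initial parameters in $[-R,R]$, with probability at least $1-\delta$, we have $C_t=\hat G_t=G$ whenever $2(D+1)\tau\le t\le T$.*

For $\lambda=\Delta/2$, the number of steps, and of samples per experiment, is thus
$$O\!\Big((D+1)\,\frac{B^2}{\Delta^2}\,\log\frac{NT}{\delta}\Big).$$
A step costs one transitive closure and $O(N^2)$ network evaluations. Appendix A.2 bounds the bias in terms of the networks' excess log-loss.

We can also strengthen the theorem of Lippe et al. without changing their estimator.

**Theorem 3.** *Suppose that each variable is intervened on separately and that $\lambda>0$. Assume that*
$$g^i_{ij}(S)\ge0\quad\text{and}\quad\bar g_{ij}(S)>\lambda\qquad\text{for every edge } i\to j\text{ and all } S\subseteq\mathrm{nd}(j)\setminus\{i\}.$$
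*Then, from every initialization, the flow (1) with the original signals (2) satisfies $\max_{i\ne j}|\pi_{ij}(t)-G_{ij}|=O(t^{-1/2})$.*

This drops (C2), all requirements on non-adjacent pairs, and all requirements on sets containing descendants of $j$. The constant in the rate depends on the model, the hyperparameters and the initialization.

### 3.5 Fewer interventions

An experiment *cuts* an edge if it contains exactly one endpoint.

**Corollary 4.**

*(a) If $\binom{m}{\lfloor m/2\rfloor}\ge N$, there are $m$ experiments, independent of $G$, for which Theorems 1 and 2 apply. One can take $m=\log_2N+\frac12\log_2\log_2N+O(1)$.*

*(b) Take any family of experiments. Let $W\subseteq V$ be closed under taking children, and suppose that every edge into $W$ is probed. Then the convergence assertions of Theorems 1 and 2 hold for all pairs with an endpoint in $W$. Here $\Delta$ is the least strength of an edge into $W$, and $D$ is the depth of $G[W]$.*

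*(c) Let the variables be categorical and the population distributions be known. If every edge is cut, Theorem 1 applies after adding reweighted versions of the given distributions. Single-variable interventions on a vertex cover of $G$ therefore suffice, as do $\lceil\log_2N\rceil$ experiments chosen independently of $G$.*

*(d) If the experiments leave an edge of an undirected graph $H$ uncut, then two positive, minimal models with different DAGs and skeleton $H$ have the same distributions. Thus the condition and the count in (c) are optimal.*

## 4 Examples

Throughout this section, interventions are uniform and act on single variables. For $0<\nu<1/2$, put $\kappa_\nu=(1-2\nu)\log\frac{1-\nu}{\nu}$.

### 4.1 Correlated causes

Let $X_1$ be a fair bit and let $E_2,E_3$ be independent $\mathrm{Ber}(\nu)$ noises. Set
$$X_2=X_1\oplus E_2,\qquad X_3=(X_1\wedge X_2)\oplus E_3.\tag{6}$$

**Proposition 5.** *Fix $\alpha>0$ and let $\nu$ be sufficiently small. For every $\lambda\ge0$, the flow (1) with signals (2), started at ENCO's default $\gamma=\theta=0$, has $\gamma_{13}(t)<0$ and $\gamma_{23}(t)<0$ for all $t>0$. The same holds on an open neighbourhood of (6) among the models on this DAG.*

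The original estimator thus misses both causes of $X_3$, however $\lambda$ is tuned. Almost every model in the neighbourhood is faithful (Meek, 1995). For the new estimator, model (6) has $\Delta=\kappa_\nu/4$.

### 4.2 Unfaithful models

Let $X_{d+1}$ be the parity of $d\ge2$ independent fair bits, flipped with probability $\nu$. The original gain of a parent is zero unless all other parents are present. Hence (C3) fails for every $\lambda>0$. For the new estimator, $\Delta=\kappa_\nu/2$, $D=1$ and $|Z_{ij}|\le\log(1/\nu)$. For fixed $\nu$ and $\delta$, Theorem 2 recovers the graph in $O(\log d)$ steps.

Next, take a chain $1\to2\to3$ in which $X_2$ consists of a noisy copy of $X_1$ and a fresh bit, and $X_3$ is a noisy copy of that bit. Both gains $g^1_{13}(S)$ vanish, so (C2) fails. Each variable has at most one parent, so Lemma C.1(a) gives the hypotheses of Theorem 3 for small $\lambda$. Those hypotheses are therefore strictly weaker than (C1)–(C3).

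## 5 Conclusion

Conditioning on sampled non-descendants and resampling the randomized cause turn the conditional guarantee of ENCO into one for all positive, causally minimal models. The same changes give a finite-time bound and reduce the number of experiments from linear to logarithmic.

**Limitations.** Positivity excludes deterministic mechanisms, and we do not treat latent confounders. Lippe et al. discuss both. The new updates hold the conditioning sets fixed, so we do not claim that they descend one global objective. Theorem 2 does not count the cost of fitting the networks. The weights in Corollary 4(c) can be large, so that part is a population statement only. We report no numerical experiments.

## References

- L. Breiman. Random forests. *Machine Learning*, 2001.
- P. Brouillard, S. Lachapelle, A. Lacoste, S. Lacoste-Julien, A. Drouin. Differentiable causal discovery from interventional data. *NeurIPS*, 2020.
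- C. Deng, K. Bello, B. Aragam, P. Ravikumar. Global optimality in bivariate gradient-based DAG learning. *NeurIPS*, 2023.
- C. Deng, I. Lee, B. Aragam. Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667, 2026.
- F. Eberhardt, C. Glymour, R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.
- A. Hyttinen, F. Eberhardt, P. Hoyer. Experiment selection for causal discovery. *JMLR*, 2013.
- D. Janzing, D. Balduzzi, M. Grosse-Wentrup, B. Schölkopf. Quantifying causal influences. *Annals of Statistics*, 2013.
- M. Kocaoglu, A. Dimakis, S. Vishwanath. Cost-optimal learning of causal graphs. *ICML*, 2017.
- P. Lippe, T. Cohen, E. Gavves. Efficient neural causal discovery without acyclicity constraints. *ICLR*, 2022. arXiv:2107.10483.
- B. Mazaheri, J. Zhang, C. Uhler. Relaxing faithfulness with intervention-only causal discovery. *UAI*, 2026. arXiv:2607.11816.
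- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- A. Nazaret, J. Hong, E. Azizi, D. Blei. Stable differentiable causal discovery. *ICML*, 2024.
- M. Olko et al. Trust your ∇: Gradient-based intervention targeting for causal discovery. *NeurIPS*, 2023.
- J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- S. Rey, M. Navarro, S. Segarra, G. Mateos. Exploiting non-negativity in DAG structure learning. arXiv:2605.19947, 2026.
- R. Shachter. Evaluating influence diagrams. *Operations Research*, 1986.
- B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar, A. Tajer. Score-based causal representation learning with interventions. arXiv:2301.08230, 2023.
- R. Viñas Torné et al. PACER: Acyclic causal discovery from large-scale interventional data. *ICML*, 2026. arXiv:2605.15353.
- Z. Wang, Y. Hu, P. Bühlmann, Z. Guo. Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850, 2024.

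## A The gradient estimator

### A.1 Triangular structure

**Lemma A.1.** *For a probed pair, $\Delta_{ij}>0$ if $i\in\mathrm{pa}(j)$, and $\Delta_{ij}=0$ otherwise.*

*Proof.* If $i\notin\mathrm{pa}(j)$, then $\tilde X_{\mathrm{pa}(j)}=X_{\mathrm{pa}(j)}$. Suppose that $i\in\mathrm{pa}(j)$ and $\Delta_{ij}=0$. Since $(X_{\mathrm{pa}(j)},X_i')$ has a positive density,
$$f_j(x_j\mid x_{\mathrm{pa}(j)})=f_j(x_j\mid x_{\mathrm{pa}(j)\setminus\{i\}},x_i')\quad\text{for almost all }(x,x_i').$$
By Fubini's theorem, this holds for some fixed $x_i'$ and almost all $x$. That contradicts minimality. ∎

We work with a set $W$ as in Corollary 4(b). Theorems 1 and 2 are the case $W=V$. For $v\in W$, let $\mathrm{ht}(v)$ be the length of a longest directed path in $G$ starting at $v$. For $v\notin W$, put $\mathrm{ht}(v)=\infty$. The *rank* of an ordered pair is
$$r(i,j)=\min\{2\,\mathrm{ht}(i)+1,\ 2\,\mathrm{ht}(j)+2\}.$$
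The rank is finite exactly when the pair has an endpoint in $W$, and it is then at most $2(D+1)$. Every edge with an endpoint in $W$ ends in $W$ and is probed. Unprobed pairs of finite rank are thus non-edges, and every sampled graph is correct on them.

**Lemma A.2.** *Let $(i,j)$ be a probed pair of finite rank. If a directed graph $C$ agrees with $G$ on all pairs of smaller rank, then $h_{ij}(C)=\Delta_{ij}$.*

*Proof.* Write $S=M_j(C)$ and $I=I(i,j)$.

**Case 1: $\mathrm{ht}(i)\le\mathrm{ht}(j)$.** Here $i\in W$, $r(i,j)=2\,\mathrm{ht}(i)+1$ and $j\notin\mathrm{de}(i)$. In particular $\Delta_{ij}=0$. Every edge of $G$ ending in $\mathrm{de}(i)$ has rank at most $2\,\mathrm{ht}(i)$, so it belongs to $C$.

Put $A=V\setminus\mathrm{de}(i)$ and $F=S\cap\mathrm{de}(i)$. Let $k\in F$ and $l\in\mathrm{pa}(k)$. The edge $l\to k$ is in $C$, and $k$ is not reachable from $j$ in $C$. Hence $l\ne j$ and $l$ is not reachable from $j$. This shows that
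$$\mathrm{pa}(k)\subseteq S\qquad\text{for all }k\in F.$$
Both $A$ and $A\cup F$ are therefore closed under taking parents in $G$, which gives
$$p(x_A,x_F)=p(x_A)\prod_{k\in F}f_k(x_k\mid x_{\mathrm{pa}(k)}).$$
The product is a function of $x_S$ alone. Integrating out the coordinates in $A\setminus(S\cup\{j\})$ and normalizing over $x_j$ yields
$$p(x_j\mid x_S)=p(x_j\mid x_{S\cap A}).$$
(This is a form of barren-node removal; see Shachter, 1986.) So $\log p(x_j\mid x_S)$ is a function of $x_A$.

Under $p^I$, the density of $X_A$ is the product of the factors indexed by $A$. Since $i\in I$ and $i$ has no child in $A$, the coordinate $x_i$ appears only in the factor $q_i^I(x_i)$. Thus $X_i$ is independent of $X_{A\setminus\{i\}}$, and $\tilde X_A$ has the same law as $X_A$. The two terms in (3) have equal expectations, so $h_{ij}(C)=0$.

**Case 2: $\mathrm{ht}(j)<\mathrm{ht}(i)$.** Here $j\in W$ and $r(i,j)=2\,\mathrm{ht}(j)+2$. Every pair $(k,l)$ with $k\in\mathrm{de}(j)\cup\{j\}$ has rank at most $2\,\mathrm{ht}(j)+1$. These vertices $k$ therefore have the same children in $C$ as in $G$, and $S=\mathrm{nd}(j)$.

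By the Markov property, $p(x_j\mid x_S)=f_j(x_j\mid x_{\mathrm{pa}(j)})$. Since $j\notin I$, this is also the conditional density of $X_j$ given $(X_S,X')$ under $p^I$. Integrating (3) over $X_j$ first gives $h_{ij}(C)=\Delta_{ij}$. ∎

### A.2 Inexact networks

The proof of Lemma A.2 uses only that the law defining the conditionals in (3) is positive, factorizes over $G$, and has mechanism $f_j$ at $j$. The networks for $(i,j)$ may therefore also be trained on $p^{I(i,j)}$, with $h_{ij}$ defined accordingly.

Suppose that each network has excess log-loss at most $\xi$ under its training law, for every conditioning set. The log-ratio of the true conditional to the fitted one then has mean at most $\xi$. Its negative part has mean at most $\sqrt{\xi/2}$, by $\log u\le u-1$ and Pinsker's inequality. If the laws of $X$ and $\tilde X$ have density at most $\rho$ relative to the training law, the bias in Theorem 2 is consequently at most
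$$2\rho\,\big(\xi+\sqrt{2\xi}\big).$$

For example, take categorical variables with all $f_k\ge\mu$ and at most $d$ children per vertex. Resampling $X_i$ changes only the factors of its children. So $\rho\le\mu^{-d}$ when training on $p^{I(i,j)}$, whatever the size of the experiment. For observational training and single-variable experiments, $\rho\le\mu^{-d-1}$.

## B Convergence to the true causal graph

Each convergence proof is an induction on rank. We use the odd increasing bijection
$$\psi(x)=2x+2\sinh x,\qquad\psi'=1/\sigma'.$$
The vector field in (1) is smooth and bounded, so solutions exist for all time. They satisfy
$$\tfrac{d}{dt}\psi(\gamma_{ij})=a_{ij}(U_{ij}-\lambda),\qquad \tfrac{d}{dt}\psi(\theta_{ij})=\alpha\,(b_{ij}O_{ij}-b_{ji}O_{ji}).\tag{7}$$

### B.1 Proof of Theorem 1

Lemma A.1 gives $\Delta>0$.

**Part (a).** Let $(i,j)$ be probed and of finite rank. Assume that $\pi_{kl}\to G_{kl}$ for all pairs of smaller rank. The function $h_{ij}$ takes finitely many values, so Lemma A.2 gives $U_{ij}=O_{ij}\to\Delta_{ij}$.

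Suppose that $(i,j)$ is not an edge. Eventually $\frac d{dt}\psi(\gamma_{ij})\le-\lambda a_{ij}/2$. If $\int_0^\infty a_{ij}=\infty$, then $b_{ij}\to0$. Otherwise $a_{ij}$ is integrable and Lipschitz, so $a_{ij}\to0$. In both cases $\pi_{ij}\to0$.

Suppose that $(i,j)$ is an edge. The reverse pair is a non-edge of smaller rank, so $O_{ji}\to0$. Since $\Delta_{ij}>\lambda$, the parameter $\gamma_{ij}$ is eventually increasing, and $b_{ij}$ is bounded away from zero. By (7), $\frac d{dt}\psi(\theta_{ij})$ eventually exceeds a positive constant, so $a_{ij}\to1$. Then $\frac d{dt}\psi(\gamma_{ij})\to\Delta_{ij}-\lambda>0$, so $b_{ij}\to1$. This completes the induction.

For the converse, let $\lambda>\Delta_{ij}$ for some edge, and suppose that $\pi\to G$. Then $U_{ij}\to\Delta_{ij}<\lambda$, so $\gamma_{ij}$ is eventually decreasing. This contradicts $\pi_{ij}\to1$.

**Part (b).** Assume that, almost surely, $C_t$ is eventually correct on all pairs of rank below $r(i,j)$. By Lemma A.2, $h_{ij}(C_t)=\Delta_{ij}$ eventually.

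The variables $Z_{ij,t}-h_{ij}(C_t)$ are martingale differences with uniformly bounded variance. Their series with weights $(t+1)^{-2/3}$ is bounded in $L^2$ and converges almost surely. By Kronecker's lemma, their partial sums are $o(t^{2/3})$. Hence, almost surely,
$$\gamma_{ij,t}=\eta\big(t\Delta_{ij}-\tfrac43t^{3/4}\big)+o(t^{2/3}).$$
So $\gamma_{ij,t}$ eventually has the correct sign and magnitude at least $\eta t^{3/4}$. The conditional probabilities of sampling this entry incorrectly are therefore summable. By the conditional Borel–Cantelli lemma, it is sampled incorrectly only finitely often. ∎

### B.2 Proof of Theorem 2

**Step 1: drift.** Fix a probed pair $(i,j)$ of finite rank. Let $\zeta=1$ if it is an edge and $\zeta=-1$ otherwise. Put $y_t=\zeta\gamma_{ij,t}$ and $Y_t=\zeta(Z_{ij,t}-\lambda)$, so that
$$y_{t+1}=\mathrm{clip}_{[-R,R]}(y_t+\eta Y_t).$$
Let $Y'_t=Y_t$ if $C_t$ is correct on all pairs of smaller rank, and let $Y'_t=\lambda/2$ otherwise. Write $\mathbb E_t$ for expectation given the past and $C_t$. Lemma A.2, the bias bound and $\Delta\ge2\lambda$ give $\mathbb E_tY'_t\ge\lambda/2$.

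Since $\eta B\le1$, expanding the exponential gives
$$\mathbb E_te^{-\eta\zeta Z_{ij,t}}\le1-\eta\zeta\,\mathbb E_tZ_{ij,t}+\eta^2B^2\sum_{n\ge2}\frac{\mathbb E_t|Z_{ij,t}/B|^n}{n!}\le\exp\big(-\eta\zeta\,\mathbb E_tZ_{ij,t}+\eta^2B^2\big).$$
Because $\eta^2B^2=\eta\lambda/4$, it follows that $\mathbb E_te^{-\eta Y'_t}\le e^{-\eta\lambda/4}$.

**Step 2: a good event.** Iterating this bound and applying Markov's inequality shows that, for each $0\le s<t\le T$,
$$\eta\sum_{u=s}^{t-1}Y'_u\ge(t-s)\frac{\eta\lambda}4-L\tag{8}$$
except with probability $e^{-L}$. For each $t\le T$, the probability that $y_t\ge L$ while $C_t$ is wrong on this pair is also at most $e^{-L}$. Over all pairs, there are at most $N^2(T+1)^2$ exceptional events of these two kinds. With probability at least $1-\delta$ none occurs, and we assume this from now on.

**Step 3: induction.** We claim that a pair of rank $r$ has $y_t\ge L$ for $r\tau\le t\le T$. By Step 2, both $C_t$ and $\hat G_t$ are then correct on it.

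If the claim holds for smaller ranks, then $Y'_u=Y_u$ for $(r-1)\tau\le u<T$. Fix $t\in[r\tau,T]$, and note that clipping at $-R$ only increases $y$. If $y_s=R$ for some $s\in[(r-1)\tau,t]$, take the last such $s$. The upper clip is inactive afterwards, so (8) gives $y_t\ge R-L=L$. If there is no such $s$, then (8) gives
$$y_t\ge-R+\tau\eta\lambda/4-L\ge-2L+4L-L=L .$$
All finite ranks are at most $2(D+1)$, which proves the theorem. ∎

### B.3 Proof of Corollary 4

(a) Assign distinct $\lfloor m/2\rfloor$-element subsets of $\{1,\dots,m\}$ to the vertices. Let experiment $k$ target the vertices whose subset contains $k$. No subset contains another, so every ordered pair is probed. Stirling's formula gives the value of $m$.

(b) The inductions above were carried out for a general $W$.

(c) For each experiment $I$, let $u_k$ be the uniform distribution on the values of $X_k$. The densities $q^I_k$ are marginals of $p^I$, and
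$$\frac{p(x)}{p^I(x)}\prod_{k\in I}q_k^I(x_k)\prod_{k\notin I}u_k(x_k)=\prod_{k\in I}f_k(x_k\mid x_{\mathrm{pa}(k)})\prod_{k\notin I}u_k(x_k).$$
The left side is a known reweighting of $p$. The right side is the law of an experiment on $V\setminus I$. (The same cancellation underlies the score differences of Varıcı et al., 2023.) An edge cut by $I$ is probed by $I$ or by $V\setminus I$.

Single-variable interventions on a vertex cover cut every edge. So do the $\lceil\log_2N\rceil$ experiments given by the digits of distinct binary labels of the vertices.

(d) Let $\{v,w\}$ be uncut. Orient $H$ along an order beginning with $v,w$, and choose positive, minimal binary mechanisms. Refactorizing the joint law of $(X_v,X_w)$ reverses this edge and gives a second positive, minimal model. Each experiment targets both vertices or neither, so all distributions coincide. With fewer than $\lceil\log_2N\rceil$ experiments, some two vertices belong to exactly the same experiments, and an edge between them is uncut. ∎

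## C The original estimator

### C.1 Signs of the gains

**Lemma C.1.** *Let $i\in\mathrm{nd}(j)$ and $S\subseteq\mathrm{nd}(j)\setminus\{i\}$.*

*(a) Suppose that $S\supseteq\mathrm{pa}(j)\setminus\{i\}$ and $k\ne j$. Then $g^k_{ij}(S)$ is positive if $i\in\mathrm{pa}(j)$, and zero otherwise.*

*(b) We have $g^j_{ji}(S)\le0$. If equality holds, then $\bar g_{ji}(S)=0$.*

*Proof.* (a) Under both $p$ and $p^{\{k\}}$, the conditional density of $X_j$ given $(X_S,X_i)$ is $f_j$. The gain is therefore $\mathbb E_{p^{\{k\}}}\mathrm{KL}(f_j\,\|\,p(\cdot\mid X_S))$. By positivity and minimality, it vanishes exactly when $i\notin\mathrm{pa}(j)$.

(b) Under $p^{\{j\}}$, the vector $(X_i,X_S)$ has its observational law and is independent of $X_j$. Hence
$$g^j_{ji}(S)=-\mathbb E_{p^{\{j\}}}\mathrm{KL}\big(p(\cdot\mid X_S)\,\|\,p(\cdot\mid X_S,X_j)\big),$$
where both conditionals are those of $X_i$. If this vanishes, the two conditionals agree almost everywhere, and every $g^k_{ji}(S)$ is zero. ∎

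The inequality in (b) is the cross-entropy argument of Lippe et al. There are finitely many triples $(i,j,S)$ as in the lemma, so (b) provides $\beta>0$ such that all of them satisfy
$$\bar g_{ji}(S)+\alpha\beta\,g^j_{ji}(S)\le0.\tag{9}$$

### C.2 Proof of Theorem 3

Number the vertices in topological order. Below, $c$ and $K$ are positive constants, and $Q=Q(t)$ is a function of the form $K\log^K(t+3)$. All three may change from line to line. Call a non-negative function *negligible* if its integral over $[0,t]$ is at most $Q(t)$.

For $y>0$, the definition of $\psi$ gives
$$\psi(x)\ge-y\ \Rightarrow\ \sigma(x)\ge\frac1{2+y},\qquad \psi(x)\ge y\ \Rightarrow\ \sigma(-x)\le\frac3y .\tag{10}$$
By (7), all parameters are $O(\log(t+3))$ in absolute value.

We first show, by downward induction on $j$, that $|\pi_{kl}-G_{kl}|$ is negligible whenever $\max(k,l)\ge j$. Let $\varepsilon(t)$ be the sum of these errors over the pairs with $\max(k,l)>j$. It is negligible by the induction hypothesis. Outside an event of probability at most $\varepsilon$, no vertex in $\{1,\dots,j\}$ has a sampled parent larger than $j$. Lemma C.1(b) and (9) therefore give, for every $i<j$,
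$$O_{ji}\le K\varepsilon,\qquad U_{ji}+\alpha\beta\,O_{ji}\le K\varepsilon.\tag{11}$$

**Step 1: parents of $j$.** Let $i\in\mathrm{pa}(j)$. The hypotheses, Lemma C.1(a), (7) and (11) give
$$\tfrac d{dt}\psi(\gamma_{ij})\ge c\,a_{ij}-K\varepsilon,\qquad \tfrac d{dt}\psi(\theta_{ij})\ge c\,b_{ij}\prod_{l\in\mathrm{pa}(j)\setminus\{i\}}\pi_{lj}-K\varepsilon .$$
Discarding the positive terms and integrating, we obtain $a_{ij},b_{ij}\ge1/Q$ from (10). This holds for all parents at once. Substituting these bounds back shows that $\psi(\gamma_{ij})$ and $\psi(\theta_{ij})$ are at least $t/Q-Q$. By (10),
$$\pi_{ji}\le1-\pi_{ij}\le Q(t)/(1+t).\tag{12}$$
These errors are negligible, and we add them to $\varepsilon$.

**Step 2: non-parents $i<j$.** Lemma C.1(a) now gives $|U_{ij}|,|O_{ij}|\le K\varepsilon$. Let $\Lambda(x)=x+e^x$, so that $\Lambda'=\sigma/\sigma'$. By (1) and (11),
$$\tfrac d{dt}\Lambda(\gamma_{ij})=\pi_{ij}(U_{ij}-\lambda)\le-\lambda\pi_{ij}+K\varepsilon,$$
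$$\tfrac d{dt}\big[\Lambda(\gamma_{ji})+\beta\Lambda(\theta_{ji})\big]=\pi_{ji}(U_{ji}+\alpha\beta O_{ji}-\lambda)-\alpha\beta\,a_{ji}b_{ij}O_{ij}\le-\lambda\pi_{ji}+K\varepsilon .$$
Since $\Lambda(x)\ge x$, both potentials are at least $-K\log(t+3)$. Integrating shows that $\pi_{ij}$ and $\pi_{ji}$ are negligible. This completes the induction.

**Step 3: the pointwise rate.** Adjacent pairs are covered by (12). Let $i<j$ be non-adjacent. The total error is negligible, so each signal differs from its value at $C=G$ by a negligible amount. By Lemma C.1, those values are
$$U_{ij}=O_{ij}=0,\qquad O_{ji}=-w\le0,\qquad U_{ji}=u,$$
where $u=0$ if $w=0$. Integrating (7) gives
$$\psi(\theta_{ij})=\alpha w\!\int_0^t\! b_{ji}+O(Q),\qquad \psi(\gamma_{ij})=-\lambda\!\int_0^t\! a_{ij}+O(Q),\qquad \psi(\gamma_{ji})=(u-\lambda)\!\int_0^t\! a_{ji}+O(Q).$$
The first identity gives $a_{ij}\ge1/Q$. The second then gives $\pi_{ij}\le b_{ij}\le Q/(1+t)$.

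It remains to bound $\pi_{ji}$ at a large time $t$. If $w\int_0^tb_{ji}\ge\sqrt t$, the first identity gives $a_{ji}(t)=O(t^{-1/2})$. This case always applies when $u\ge\lambda$, because then $w>0$ and the third identity gives $b_{ji}\ge1/Q$.

In the remaining case, $u<\lambda$ and $\psi(\theta_{ij}(s))\le K\sqrt t$ for all $s\le t$. By (10), $a_{ji}\ge c/\sqrt t$ on $[0,t]$. The third identity gives $\psi(\gamma_{ji}(t))\le-c\sqrt t$, so $b_{ji}(t)=O(t^{-1/2})$. In both cases $\pi_{ji}(t)=O(t^{-1/2})$. ∎

### C.3 Proof of Proposition 5

**Step 1: the signals.** Let $\ell=\log(1/\nu)$ and $J_k(S)=-\mathbb E_{p^{\{k\}}}\log p(X_3\mid X_S)$. All $O(1)$ terms below are uniform as $\nu\to0$.

Since $p^{\{1\}}=p$, every $J_1(S)$ is at most $\log2$. The values $J_2(\emptyset)$ and $J_2(\{1,2\})$ are also $O(1)$. For $i\in\{1,2\}$, the observational probability of $X_3\ne X_i$, given either value of $X_i$, lies in $[\nu,2\nu]$. Under $p^{\{2\}}$, this event has probability $1/4+O(\nu)$. Hence $J_2(\{i\})=\ell/4+O(1)$, and (2) gives
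$$U_{13}=(2\pi_{23}-1)\frac\ell8+O(1),\qquad U_{23}=(2\pi_{13}-1)\frac\ell8+O(1).\tag{13}$$
Every observational conditional probability exceeds $\nu^3$. So all $|O_{ij}|\le3\ell$, and $|\dot\theta_{ij}|\le3\alpha\ell/2$.

**Step 2: early times.** Up to time $t_0=1/(3\alpha\ell)$, we have $|\theta_{ij}|\le1/2$, and so $a_{ij}\in[1/3,2/3]$. As long as $\gamma_{13},\gamma_{23}\le0$ in this period, we have $\pi_{13},\pi_{23}\le1/3$. For small $\nu$, (13) then gives $U_{13},U_{23}\le-\ell/25$. Both parameters therefore decrease strictly on $[0,t_0]$, and (7) yields
$$\psi(\gamma_{13}(t_0)),\ \psi(\gamma_{23}(t_0))\le-\frac1{225\,\alpha}.$$
Thus $b_{13}(t_0),b_{23}(t_0)\le1/2-c_\alpha$, where $c_\alpha>0$ depends only on $\alpha$.

**Step 3: later times.** While both of these bounds hold, (13) gives $U_{13},U_{23}\le-c_\alpha\ell/4+O(1)$. This is negative for small $\nu$. Both parameters therefore keep decreasing, and the bounds hold for all $t\ge t_0$.

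The finitely many gains depend continuously on the mechanisms. Hence (13), with a slightly larger constant, and the bound $|O_{ij}|\le3\ell$ hold on a neighbourhood of the model. The same argument applies there. ∎
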